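# On the exact size of the objective mismatch in fingerprint-based molecular retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Molecules are often identified from tandem mass spectra by predicting a fingerprint and comparing it with a list of candidates. De Waele et al. bounded the conflict between fingerprint similarity and hit rate by the width of the band $[a,b]$ that contains the pairwise similarities of the candidates. Their proofs require the optimal fingerprint to be a candidate. We remove this requirement and obtain sharp bounds of a different form. The worst-case Tanimoto regret of the most probable candidate is exactly $r/(2-r)-a$, where $r=\sqrt{2b/(1+b)}$. For cosine and F1 similarity it is exactly $\sqrt b-a$ whenever $b\ge 1/4$. Conversely, retrieval with the Tanimoto-optimal fingerprint loses $(1+o(1))\sqrt b$ in top-1 hit rate in the worst case as $b\to0$, even for bands of width zero. For decisions restricted to candidates, we sharpen the known top-1 bound and extend it to the top $k$. All lower bounds are realized by binary fingerprints.

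## 1 Introduction

A tandem mass spectrum rarely determines the structure of a small molecule. Many annotation tools therefore predict a fingerprint, a vector that records which substructures are present, and rank database candidates by their similarity to it [2, 3]. Such a tool can be judged by the accuracy of the fingerprint, or by the hit rate HR@$k$, the probability that the true molecule is among the first $k$ candidates. Under uncertainty, the two criteria favor different decisions.

**Related work.** The closest work is that of De Waele et al. [1]. They introduced the similarity band of a candidate set and used it to bound the regret in both directions. Their analysis builds on regret comparisons in multi-label classification [4, 5]. Since then, Zhang [6] has bounded the Jaccard regret of an F1-optimal prediction by $3-2\sqrt2$, and Jürgens et al. [7] have studied selective prediction for molecular retrieval. We know of no later improvement of the band bounds.

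For metric losses, an outcome of probability at least $1/2$ is known to be an optimal decision [8]. The Tanimoto-optimal fingerprint is a weighted Jaccard median, which is hard to compute [9]. Our main inequality adapts the second-moment proof of the Johnson bound in coding theory [10], in its average-radius form [11]. The new ingredient is a weighting that handles the varying denominators of the Tanimoto similarity.

This paper determines how large the mismatch can be when the predicted fingerprint is an arbitrary vector, as it is for a trained network. We first show that the bounds of [1] fail in this setting. We then find the exact worst-case Tanimoto regret for every band, give corresponding results for cosine and F1 similarity, and analyze the reverse direction for two ranking rules. The main conclusion is that a narrow band does not align the two objectives.

## 2 Problem setting and state-of-the-art

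### 2.1 Fingerprint-based molecular retrieval

We identify a vector in $\{0,1\}^m$ with its set of active bits. Fix a spectrum. Its candidates $c_1,\dots,c_l$, with $l\ge2$, are distinct and nonempty. Their conditional probabilities $p_1\ge\dots\ge p_l\ge0$ sum to one, and we write $p_\star=p_1$. The similarities of interest are

$$
U_{\rm Tan}(z,c)=\frac{|z\cap c|}{|z\cup c|},\qquad
U_{\rm Cos}(z,c)=\frac{|z\cap c|}{\sqrt{|z||c|}},\qquad
U_{\rm F1}(z,c)=\frac{2|z\cap c|}{|z|+|c|}.
$$

All three are $0$ for $z=\varnothing$. The function $1-U_{\rm Tan}$ satisfies the triangle inequality [12].

Let $0\le a\le b<1$. A candidate set *lies in the band* $[a,b]$ if

$$a\le U_{\rm sim}(c_i,c_j)\le b\qquad\text{for all }i\ne j.$$

The best choices of $a$ and $b$ are the quantities $\sigma_{\min}$ and $\sigma_{\max}$ of [1]. We write $\sup_{[a,b]}$ for the supremum over all $m$ and $l$, all candidate sets in the band, and all distributions. In statements about tightness, $a$ and $b$ are rational. Upper bounds hold for real $a,b$ and for every way of breaking ties.

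The expected similarity of a prediction $z$ is $u(z)=\sum_jp_jU_{\rm sim}(z,c_j)$. A Bayes-optimal fingerprint $z^\star$ maximizes $u$ over $\{0,1\}^m$, whereas $c_1$ is optimal for HR@1. The first regret we study is

$$\mathcal R_{\rm sim}^{\rm vs\,HR@1}=u(z^\star)-u(c_1).$$

In the other direction, a rule that returns the $k$ candidates indexed by $I$ has HR@$k$ regret $\sum_{i\le k}p_i-\sum_{j\in I}p_j$.

### 2.2 Known regret bounds

Let $p_{\rm sim}$ be the probability of the similarity-optimal decision. Theorems 3.2 and 3.3 of [1] give

$$\mathcal R_{\rm sim}^{\rm vs\,HR@1}\le\big[(b-a)(1-p_\star-p_{\rm sim})-(1-b)(p_\star-p_{\rm sim})\big]_+,\tag{1}$$

$$p_\star-p_{\rm sim}\le\min\Big\{p_\star,\ \frac{b-a}{1-b}(1-p_\star)\Big\}.\tag{2}$$

Although [1] defines the optimal decision over $\{0,1\}^m$, the proofs in its Appendix D maximize over the candidates only. Both inequalities are correct under that restriction, and both give zero regret when $a=b$.

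## 3 Theoretical analysis of loss functions

### 3.1 Bayes-risk analysis

We consider two ranking rules, one for each of the common vectorwise losses.

**Cosine loss.** Among soft predictions in $[0,1]^m$, the expected cosine similarity is maximized by the positive multiples of $\mu=\sum_jp_jc_j/\|c_j\|_2$. The cosine between $\mu$ and $c_j$ equals $u(c_j)/\|\mu\|_2$. Cosine retrieval with an optimal model therefore ranks candidates by $u(c_j)$.

This ranking makes sense for any similarity, and we denote its regret by $\mathcal R_{{\rm HR}@k}^{\rm vs\,sim}$. For $k=1$ it is the candidate-restricted decision analyzed in [1].

**IoU loss.** The soft Tanimoto similarity $z^\top c/(\|z\|_1+\|c\|_1-z^\top c)$ is convex in each coordinate of $z$. Its expectation thus has a binary maximizer, and soft predictions do not increase the optimal value. Our second rule ranks candidates by $U_{\rm Tan}(z^\star,c_j)$, where $z^\star$ is a binary maximizer. We denote its regret by $\mathcal R_{{\rm HR}@k}^{\rm vs\,IoU}$.

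**Illustrative example.** Give the candidates $110$, $101$ and $011$ probabilities $0.4$, $0.3$ and $0.3$. All pairwise Tanimoto similarities equal $1/3$, so the right-hand sides of (1) and (2) vanish. However, $z^\star=111$, with $u(z^\star)=2/3$ and $u(c_1)=3/5$. The left-hand sides are therefore $1/15$ and $0.4$. Neither bound extends to unrestricted predictions.

### 3.2 Regret analysis

Our main result replaces (1) for the Tanimoto similarity. Define

$$T(b)=\frac{r}{2-r},\qquad r=\sqrt{\frac{2b}{1+b}}.$$

**Theorem 1 (Regret of HR@1 under Tanimoto similarity).** *For every candidate set in the band $[a,b]$ and every distribution,*

$$\mathcal R_{\rm Tan}^{\rm vs\,HR@1}\le\big(T(b)-a\big)(1-p_\star).$$

*For each prescribed $p_\star\in(0,1)$, the worst case is within $p_\star$ of this bound. In particular, for every band,*

$$\sup_{[a,b]}\mathcal R_{\rm Tan}^{\rm vs\,HR@1}=T(b)-a.$$

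The proof is in Appendices A and B.1. For $0<b<1$ we have $b<T(b)<\sqrt b$, and $T(b)\sim\sqrt{b/2}$ as $b\to0$. The worst case thus exceeds the band width by $T(b)-b$. This extra term comes from predictions that combine parts of many candidates.

The bound is nearly attained at ordinary fingerprint lengths. Index 63 bits by the nonzero vectors of $\mathbb F_2^6$. For each nonzero linear form, create a candidate from the 32 bits on which the form equals one, together with 32 private bits. This gives 63 candidates on 2079 bits, with $a=b=1/7$. Under the uniform distribution, predicting the 63 shared bits shows that the regret is at least $32/95-69/441>0.180$. Theorem 1 bounds it by $0.188$.

Cosine and F1 similarity admit a bound in terms of the whole distribution.

**Theorem 2 (Regret of HR@1 under cosine and F1 similarity).** *For ${\rm sim}\in\{{\rm Cos},{\rm F1}\}$ and every candidate set in the band $[a,b]$,*

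$$
\mathcal R_{\rm sim}^{\rm vs\,HR@1}\le
\Big(p_\star^2+2ap_\star(1-p_\star)+b(1-p_\star)^2+(1-b)\sum_{j\ge2}p_j^2\Big)^{1/2}-p_\star-a(1-p_\star).\tag{3}
$$

*This also holds for cosine similarity with soft predictions, where it is attained for every band and every probability vector. If $3\sqrt b\ge1+2a$, and in particular if $b\ge1/4$, then in all three cases*

$$\sup_{[a,b]}\mathcal R_{\rm sim}^{\rm vs\,HR@1}=\sqrt b-a.$$

The proof is in Appendix B.2. Theorem 1 does not follow from the identity $U_{\rm Tan}=U_{\rm F1}/(2-U_{\rm F1})$, because this transformation is convex and Jensen's inequality points the wrong way.

We now turn to the loss in hit rate, starting with the rule for which (2) is valid.

**Theorem 3 (Regret of expected-similarity ranking under HR@$k$).** *Let the similarity be symmetric with $U_{\rm sim}(c,c)=1$, and put $\rho=(b-a)/(1-a)$. For every candidate set in the band $[a,b]$ and every $k\le l$,*

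$$\mathcal R_{{\rm HR}@k}^{\rm vs\,sim}\le k\rho.\tag{4}$$

*If $\rho<1/2$, then also*

$$\mathcal R_{\rm HR@1}^{\rm vs\,sim}\le\min\Big\{p_\star,\ \frac{\rho\,[1-2p_\star]_+}{1-2\rho}\Big\}.\tag{5}$$

*Bound (4) is the exact worst case for cosine and F1 similarity if $(k+1)\rho\le1$, and for Tanimoto similarity if $(k+1)\rho\le(1+b)/2$. Under the same conditions with $k=1$, bound (5) is the exact worst case for every prescribed $p_\star$.*

The proof is in Appendix B.3. The upper bounds reuse the pairwise comparison behind (1). Where it applies, (5) is strictly smaller than (2) whenever $0<\rho<p_\star<1$.

For this rule, the band width does control the regret. Retrieval with the Tanimoto-optimal fingerprint behaves differently.

**Theorem 4 (Regret of the Tanimoto-optimal fingerprint under HR@$k$).**

*(i) For every candidate set in the Tanimoto band $[a,b]$,*

$$\mathcal R_{\rm HR@1}^{\rm vs\,IoU}\le\min\{1/2,\ \sqrt b+26\,b^{3/4}\}.$$

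*(ii) As $b\downarrow0$, uniformly in $a\in[0,b]$,*

$$\sup_{[a,b]}\mathcal R_{\rm HR@1}^{\rm vs\,IoU}=(1+o(1))\sqrt b.$$

*(iii) If $4b>(1+a)^2$, this supremum equals $1/2$.*

*(iv) For fixed $k\ge2$, $\ \sup_{[0,b]}\mathcal R_{{\rm HR}@k}^{\rm vs\,IoU}\to1-1/k$ as $b\downarrow0$.*

The proof is in Appendix B.4. Theorems 3 and 4 together separate the two losses. As candidates become dissimilar, the HR@$k$ regret of the cosine loss vanishes linearly in $b$ for every fixed $k$. For the IoU loss, the worst case vanishes only like $\sqrt b$ when $k=1$, and it does not vanish when $k\ge2$.

## 4 Discussion

Once predictions may leave the candidate set, the position of the band matters as well as its width. As an illustration, take the median bands reported for MassSpecGym in [1]:

| Similarity | $[a,b]$ | Width $b-a$ | Exact worst-case regret of HR@1 decoding |
|---|---|---|---|
| Tanimoto | $[0.026,0.367]$ | 0.34 | 0.55 |
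| Cosine | $[0.053,0.538]$ | 0.49 | 0.68 |

These medians were computed from similarities to the true molecule rather than from all pairs, so they only indicate the scale. The separation between the two losses is consistent with the lower hit rates observed for the IoU loss in [1]. It does not by itself explain them, since those experiments use finite samples and cosine scoring.

Some cases remain open. We have not determined the exact supremum for binary cosine and F1 predictions when $3\sqrt b<1+2a$. The same holds for Theorem 3 outside its tightness conditions, and for Theorem 4 between regimes (ii) and (iii). Our suprema also allow arbitrary $m$ and $l$, and fixing either may lower the worst case.

## A A Johnson-type inequality for the Tanimoto similarity

Let the candidates have pairwise Tanimoto similarity at most $b$, and put $\beta=b/(1+b)<1/2$. This condition is equivalent to

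$$|c_i\cap c_j|\le\beta(|c_i|+|c_j|)\qquad(i\ne j),\tag{6}$$

with equality exactly when the similarity is $b$. For a nonempty prediction $z$, define

$$t_j=U_{\rm Tan}(z,c_j),\qquad w_j=\frac{|z|}{|z\cup c_j|},\qquad \bar w_j=\frac{|c_j|}{|z\cup c_j|}.$$

Then $w_j,\bar w_j\in[t_j,1]$ and $w_j+\bar w_j=1+t_j$.

For a bit $x\in z$, let $f_j(x)=w_j\mathbf 1[x\in c_j]$, and let $\mathbb E$ denote the uniform average over $x\in z$. The definitions and (6) give

$$\mathbb E f_j=t_j,\qquad \mathbb E f_j^2=w_jt_j,\qquad \mathbb E f_if_j\le\beta(w_i\bar w_j+w_j\bar w_i)\quad(i\ne j).\tag{7}$$

**Lemma A.1 (Second-moment bound).** *For any weights $0\le q_j\le q$,*

$$\Big(\sum_jq_jt_j\Big)^2\le(1-2\beta)\,q\sum_jq_jw_jt_j+\frac\beta2\Big(\sum_jq_j(1+t_j)\Big)^2.$$

*Proof.* By Jensen's inequality and (7),

$$
\Big(\sum_jq_jt_j\Big)^2\le\mathbb E\Big(\sum_jq_jf_j\Big)^2
\le\sum_jq_j^2w_j(t_j-2\beta\bar w_j)+2\beta\Big(\sum_jq_jw_j\Big)\Big(\sum_jq_j\bar w_j\Big).
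$$

In the first term, use $\bar w_j\ge t_j$ and then $q_j\le q$. In the second, use $XY\le(X+Y)^2/4$ and $w_j+\bar w_j=1+t_j$. ∎

**Lemma A.2 (Largest expected similarity).** *Every $z$ satisfies $u(z)\le p_\star+(1-p_\star)T(b)$.*

*Proof.* Write $V=u(z)$. We may assume $V\ge p_\star$, so that $z$ is nonempty. Since $r^2=2\beta$ and $w_j\le1$, Lemma A.1 with $q_j=p_j$ gives

$$V^2-(1-r^2)p_\star V\le r^2(1+V)^2/4.$$

As $p_\star^2\le p_\star V$, we also have

$$\big(V-(1-r)p_\star\big)^2\le V^2-2(1-r)p_\star V+(1-r)^2p_\star V=V^2-(1-r^2)p_\star V.$$

Hence $V-(1-r)p_\star\le r(1+V)/2$. Solving for $V$ yields

$$V\le\frac{r+2(1-r)p_\star}{2-r}=p_\star+(1-p_\star)T(b).\qquad∎$$

## B Proofs for the regret analysis theorems

In constructions, fingerprints are unions of disjoint blocks of rational mass, and $|\cdot|$ denotes mass. Clearing denominators turns masses into bit counts without changing any similarity. To *pad* a set is to add a block that belongs to no other set. Sets take *independent fractions* $\xi_1,\dots,\xi_N$ of a block if the block is split into $2^N$ parts on which they behave as independent events with these probabilities.

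Two sets of mass one with intersection of mass $t$ have similarity $g(t)$. Here $g(t)=t/(2-t)$ for Tanimoto, and $g(t)=t$ for cosine and F1. We put $A=g^{-1}(a)$ and $B=g^{-1}(b)$.

### B.1 Proof of Theorem 1

**Upper bound.** Subtract $u(c_1)\ge p_\star+a(1-p_\star)$ from Lemma A.2.

**Tightness.** The case $b=0$ is trivial. For $b>0$ we give a construction for all three similarities. Choose a rational $t<\sqrt B$ close to $\sqrt B$. Take disjoint blocks $Z$ and $K$ of masses $1$ and $B-t^2$.

- Each of $c_2,\dots,c_{N+1}$ contains $K$ and an independent fraction $t$ of $Z$.
- The set $c_1$ contains an independent fraction $A/(t+B-t^2)$ of both $Z$ and $K$.

As $t\uparrow\sqrt B$, the masses of these sets tend to $\sqrt B<1$ and $A/\sqrt B<1$, respectively. For $t$ close enough, the fractions are therefore valid, and we can pad every candidate to mass one.

For distinct $i,j\ge2$ we then have $|c_i\cap c_j|=B$, $|c_1\cap c_j|=A$ and $|Z\cap c_j|=t$. In particular, the candidates lie in the band.

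Give $c_1$ probability $p_\star$ and spread the rest evenly, with $N$ so large that $c_1$ is the unique mode. Then

$$\mathcal R_{\rm sim}^{\rm vs\,HR@1}\ge u(Z)-u(c_1)\ge\big(g(t)-a\big)(1-p_\star)-p_\star.\tag{8}$$

For Tanimoto, $g(\sqrt B)=T(b)$. Letting $t\uparrow\sqrt B$ proves the claim for prescribed $p_\star$, and letting $p_\star\downarrow0$ gives the supremum. ∎

### B.2 Proof of Theorem 2

**Upper bound.** Both similarities are inner products of unit vectors. For cosine, take $\phi(c)=c/\|c\|_2$, which also covers soft predictions. For F1, take the function $\phi(c):s\mapsto\sqrt2\,e^{-s|c|}c$ in $L^2((0,\infty);\mathbb R^m)$. With $\mu=\sum_jp_j\phi(c_j)$, the Cauchy–Schwarz inequality gives $u(z)\le\|\mu\|$.

Put

$$e=\sum_{j\ge2}p_jU_{\rm sim}(c_1,c_j),\qquad \Gamma=b(1-p_\star)^2+(1-b)\sum_{j\ge2}p_j^2.$$

Expanding $\|\mu\|^2$ shows that the regret is at most

$$\sqrt{p_\star^2+2p_\star e+\Gamma}-p_\star-e.$$

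This expression is nonincreasing in $e\ge0$. Substituting $e\ge a(1-p_\star)$ proves (3).

**Equality for soft predictions.** Let all candidates share a block of mass $a$, and let all but $c_1$ share another block of mass $b-a$. Pad them to mass one. For the soft prediction $\mu$, every inequality above is an equality.

**The supremum.** Write $q=p_\star$. Since $\sum_{j\ge2}p_j^2\le q(1-q)$, the radicand in (3) is at most

$$Q(q)=b+(1+2a-3b)q+2(b-a)q^2.$$

We have $(\sqrt b+(1-a)q)^2-Q(q)=qL(q)$ for an affine function $L$ with

$$L(0)=(1+\sqrt b)(3\sqrt b-1-2a),\qquad L(1)=(\sqrt b+1-a)^2-1\ge0.$$

If $3\sqrt b\ge1+2a$, then $L\ge0$ on $[0,1]$. The right-hand side of (3) is then at most

$$\sqrt b+(1-a)q-q-a(1-q)=\sqrt b-a.$$

The matching lower bound follows from (8), which uses a binary prediction. Finally, $b\ge1/4$ implies

$$3\sqrt b-1-2a\ge3\sqrt b-1-2b=(2\sqrt b-1)(1-\sqrt b)\ge0.\qquad∎$$

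### B.3 Proof of Theorem 3

**Upper bounds.** Let $i\ne j$ and $\Delta=p_i-p_j\ge0$. As in [1], we separate the terms $i$ and $j$ in the two expectations and apply the band to the rest:

$$u(c_j)-u(c_i)\le(b-a)(1-p_i-p_j)-(1-b)\Delta.$$

Dividing by $1-a$ gives

$$\frac{u(c_j)-u(c_i)}{1-a}\le\rho(1-2p_j)-\Delta=\rho(1-2p_i)-(1-2\rho)\Delta.\tag{9}$$

Pair each omitted index $i\le k$ with a distinct returned index $j>k$. Since $u(c_j)\ge u(c_i)$, each pair has $\Delta\le\rho$, and summing gives (4). The last expression in (9), with $i=1$, gives (5) together with $\Delta\le p_\star$.

**Tightness.** Assume $\rho>0$ and put $\gamma=(B-A)/(1-A)$. This equals $\rho$ for cosine and F1, and $2\rho/(1+b)$ for Tanimoto. The hypothesis therefore reads $(k+1)\gamma\le1$.

Take blocks $K$ and $E_{ij}$, for $i,j\le k$, each of mass $\gamma$. Form $k$ *targets* $\bigcup_jE_{ij}$, then $k$ *decoys* $K\cup\bigcup_iE_{ij}$, and $N$ *fillers* equal to $K$. Pad each set to mass one, scale all masses by $1-A$, and add a common block of mass $A$. Target–target and target–filler pairs now have similarity $a$. All other pairs have similarity $b$.

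Give each target probability $q\in(0,\rho)$, give the decoys probability zero, and spread the rest evenly over the fillers. Then

$$u(\text{decoy})=b,\qquad u(\text{target})=a+(1-a)q<b,\qquad u(\text{filler})\le b-(b-a)kq+1/N.$$

For large $N$ the rule returns the decoys, and its regret is $kq$. Letting $q\uparrow\rho$ proves that (4) is exact.

For (5), we may assume $p_\star<1/2$. Take $k=1$ and any $\Delta>0$ below the bound. Give the target probability $p_\star$, the decoy $p_\star-\Delta$, and the fillers the rest. Now (9) is an equality with positive right-hand side, so the decoy outranks the target. For large $N$, the target is the mode and $u(\text{filler})<b\le u(\text{decoy})$. The regret is therefore $\Delta$. ∎

### B.4 Proof of Theorem 4

#### Part (i)

The bound $1/2$ follows from the standard argument for metric losses [8]. By the triangle inequality,

$$u(z)-u(c_1)\le\big(1-U_{\rm Tan}(z,c_1)\big)(1-2p_\star).$$

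If $p_\star>1/2$, then $z^\star=c_1$ and there is no regret. Otherwise the regret is at most $p_\star\le1/2$.

For the second bound, use the notation of Appendix A with $z=z^\star$. Let $h$ index the retrieved candidate, and put

$$t=t_h=\max_jt_j,\qquad w=w_h,\qquad R=p_\star-p_h,\qquad\varepsilon=\sqrt\beta,$$

$$V=\sum_jp_jt_j,\qquad W=\sum_jp_jw_j,\qquad\theta=\sum_jp_jw_jt_j,\qquad G=V-\theta.$$

We may assume $R>\varepsilon$. Then

$$t\ge V\ge p_\star\ge R>\varepsilon,\qquad\theta\le tW,\qquad0\le G\le t(1-W).\tag{10}$$

**Step 1: Reweighting the retrieved candidate.** Apply Lemma A.1 with $q_h=p_\star$, with $q_j=p_j$ otherwise, and with $q=V$. Since $\sum_jq_j(1+t_j)=1+R+V+Rt\le1+3V$, we get

$$(V+Rt)^2\le V(\theta+Rt)+\tfrac\beta2(1+3V)^2.$$

Consequently,

$$V(G+Rt)\le\tfrac\beta2(1+3V)^2.$$

This forces $\beta>0$. It also gives $V^2\varepsilon\le VRt\le8\beta$, so $V\le\sqrt{8\varepsilon}$. Because $R\le V$ and $p_h\le V$, we have $R(G+p_ht)\le V(G+Rt)$. Therefore

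$$G+p_ht\le\tfrac\varepsilon2(1+3V)^2\le\tfrac\varepsilon2(1+15V)\le\tfrac\varepsilon2+\eta,\qquad\eta:=22\,\varepsilon^{3/2}.\tag{11}$$

**Step 2: Deleting one bit.** Deleting a bit $x$ from $z$ lowers $t_j$ by $w_j/|z|$ if $x\in c_j$. Otherwise it raises $t_j$ by at least $t_jw_j/|z|$. Optimality of $z$ thus gives

$$\theta\le\sum_jp_j(1+t_j)f_j(x)\qquad\text{for every }x\in z.$$

Multiply by $f_h(x)$, average over $x$, and apply (7):

$$t\theta\le p_h(1+t)wt+\beta\sum_{j\ne h}p_j(1+t_j)(w\bar w_j+w_j\bar w_h).$$

The quantity $w\bar w_j+w_j\bar w_h$ is at most $2$, and also at most $w(1-w_j)+(1-w)w_j+2t$. Its product with $1+t_j$ is therefore at most $w(1-w_j)+(1-w)w_j+4t$. Extending the sum to all $j$ and dividing by $t$, we obtain

$$\theta-4\beta\le w\Big[p_h(1+t)+\frac{\beta(1-W)}t\Big]+(1-w)\Big[\frac{\beta W}t\Big].$$

Since $w\in[0,1]$, at least one of the two brackets is at least $\theta-4\beta$.

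**Step 3: The first bracket.** Suppose this holds for the first bracket. If $\theta\le\varepsilon/2$, then (11) gives $R\le G+\theta\le\varepsilon+\eta$. Otherwise (10) gives

$$\frac{\beta(1-W)}t\le\frac{\beta W(1-W)}\theta\le\frac\varepsilon2.$$

By (11), it follows that

$$R\le G+\theta-p_h\le G+p_ht+\tfrac\varepsilon2+4\beta\le\varepsilon+\eta+4\beta.$$

**Step 4: The second bracket.** Suppose instead that $\theta\le\beta W/t+4\beta$. If $t\ge2W\varepsilon$, then (11) gives $R\le G+\theta\le\varepsilon+\eta+4\beta$. Otherwise $\varepsilon<t<2W\varepsilon$, and (10) gives

$$R\le G+\theta\le t(1-W)+\beta W/t+4\beta.$$

The function $s\mapsto s(1-W)+\beta W/s$ is convex. It equals $\varepsilon$ at $s=\varepsilon$, and it equals $\varepsilon(2W(1-W)+\frac12)\le\varepsilon$ at $s=2W\varepsilon$. Hence $R\le\varepsilon+4\beta$.

In every case $R\le\varepsilon+26\varepsilon^{3/2}$, and $\varepsilon\le\sqrt b$. ∎

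#### Part (ii)

By (i), it suffices to construct examples in which every pairwise similarity equals $b$. Fix $\kappa>1$ and $\lambda\in(0,1)$. All asymptotics below refer to $b\downarrow0$. Put

$$n=\lceil\kappa/\sqrt b\,\rceil,\qquad\ell=\frac{1/b-n}{n-1},\qquad\xi=\frac{\beta(\ell+1)}{1-2\beta},\qquad N=\lceil b^{-4}\rceil.$$

**Step 1: The candidates.** There are three types.

- The *heavy* candidates are $c_j=K\cup P_j$ for $j\le n$, where $|K|=2\beta$ and $|P_j|=1-2\beta$. Each has probability $(1-\lambda)/n$. Write $P=\bigcup_jP_j$ and $Z=K\cup P$.
- The *decoy* $d$ is $Z$ padded to mass $1/b$. It has probability zero.
- The *light* candidates $e_1,\dots,e_N$ take independent fractions $\xi$ of every $P_j$. They also share a new block $K'$ of mass $2\beta\ell-\xi^2|P|$, and they are padded to mass $\ell$. Each has probability $\lambda/N$.

We have

$$|P|\sim|Z|\sim\frac\kappa{\sqrt b},\qquad\ell\sim\frac1{\kappa\sqrt b},\qquad\xi\sim|K'|\sim\frac{\sqrt b}\kappa,\qquad\xi|P|\to1.$$

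The construction is therefore valid for small $b$, and the heavy candidates are the modes. The intersections are as follows.

| Pair | Mass of the intersection |
|---|---|
| heavy, heavy | $2\beta$ |
| heavy, decoy | $1=\beta(1+1/b)$ |
| heavy, light | $\beta(1+\ell)$ |
| light, decoy | $n\beta(1+\ell)=\beta(\ell+1/b)$ |
| light, light | $2\beta\ell$ |

Thus (6) is an equality for every pair.

**Step 2: Every optimal prediction is large.** Let $z$ be nonempty. Put $s=|z\cap Z|$ and $\ell'=|e_i\setminus Z|=\ell-\xi|P|\sim\ell$. For the heavy candidates,

$$\sum_{j\le n}U_{\rm Tan}(z,c_j)\le\sum_{j\le n}\Big(\frac{|z\cap P_j|}{|z|}+2\beta\Big)\le1+2\beta n,\qquad\sum_{j\le n}U_{\rm Tan}(Z,c_j)=\frac n{|Z|}\ge1.$$

For a uniformly random point of $P$, the fraction of light candidates containing it has mean $\xi$ and variance at most $1/N$. Hence

$$\frac1N\sum_i|z\cap e_i\cap P|\le\xi s+\frac{|P|}{\sqrt N}.$$

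Split $z\cap e_i$ into its parts in $P$, in $K'$ and in the padding of $e_i$. For these three parts, bound the denominator $|z\cup e_i|$ from below by $s+\ell'$, $\ell$ and $|z|$, respectively. Since the paddings are disjoint,

$$\frac1N\sum_iU_{\rm Tan}(z,e_i)\le\frac{\xi s+|P|/\sqrt N}{s+\ell'}+\frac{|K'|}\ell+\frac1N=\frac{\xi s}{s+\ell'}+O(b),$$

uniformly in $z$. On the other hand, $U_{\rm Tan}(Z,e_i)=\xi|P|/(|Z|+\ell')$. If $s\le b^{-1/2}$, these estimates give

$$u(Z)-u(z)\ge\lambda\xi\Big(\frac{\kappa^2}{\kappa^2+1}-\frac\kappa{\kappa+1}-o(1)\Big)-O(b).$$

This is positive for small $b$, because $\kappa>1$ and $\xi$ has order $\sqrt b$. So every optimal $z$ has $s>b^{-1/2}$.

**Step 3: No heavy candidate is retrieved.** For an optimal $z$, we have $(s-1)|z|+s\ge s^2>1/b$. Therefore, for every $j\le n$,

$$U_{\rm Tan}(z,d)\ge\frac s{1/b+|z|-s}>\frac1{|z|}\ge U_{\rm Tan}(z,c_j).$$

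The regret is thus at least $(1-\lambda)/n-\lambda/N\sim(1-\lambda)\sqrt b/\kappa$. Letting $\lambda\downarrow0$ and $\kappa\downarrow1$ completes the proof. ∎

#### Part (iii)

Replacing $b$ by $\min\{b,(1+a)/2\}$ preserves the hypothesis and can only narrow the band. Take sets $c_1,c_2$ of mass one with similarity $a$. Their union $Z$ has mass $2/(1+a)\le1/b$. Let $d$ be $Z$ padded to mass $1/b$, so that $U_{\rm Tan}(d,c_i)=b$. Give $d$ probability $\lambda$ and each $c_i$ probability $(1-\lambda)/2$.

By the triangle inequality, $U_{\rm Tan}(z,c_1)+U_{\rm Tan}(z,c_2)\le1+a$, and equality holds at $Z$. Every maximizer of this sum is a subset of $Z$, since deleting outside bits would increase the sum. Among subsets of $Z$, only $Z$ itself maximizes the similarity to $d$. As there are finitely many predictions, $z^\star=Z$ for all small $\lambda>0$. Finally,

$$U_{\rm Tan}(Z,d)=\frac{2b}{1+a}>\frac{1+a}2=U_{\rm Tan}(Z,c_i).$$

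So $d$ is retrieved, and the regret $(1-3\lambda)/2$ tends to $1/2$. Part (i) gives the matching upper bound. ∎

#### Part (iv)

Let $S=\sum_{i\le k}p_i$, so that $p_\star\ge S/k$. Counting only the first retrieved candidate gives

$$\mathcal R_{{\rm HR}@k}^{\rm vs\,IoU}\le S-p_\star+\mathcal R_{\rm HR@1}^{\rm vs\,IoU}\le1-\frac1k+\mathcal R_{\rm HR@1}^{\rm vs\,IoU}.$$

By (i), the last term tends to zero with $b$.

For the lower bound, place all probability on $k$ disjoint sets of mass one, almost uniformly but with $p_1$ strictly largest. Disjointness gives $\sum_{j\le k}U_{\rm Tan}(z,c_j)\le1$ for every $z$, so $c_1$ is the unique optimal prediction.

Now add $k-1$ candidates of probability zero that are disjoint nonempty subsets of $c_1$, each of mass at most $b$. The candidate set lies in $[0,b]$, and the new candidates outrank $c_2,\dots,c_k$. The regret is $1-p_1$, which can be made arbitrarily close to $1-1/k$. ∎
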